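\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem*{assume}{Assumption}
\newtheorem*{condition}{Condition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{{\mathbb R}}
\newcommand{\bZ}{{\mathbb Z}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\rE}{{\mathrm E}}
\newcommand{\rP}{{\mathrm P}}
\newcommand{\rd}{{\mathrm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Dimension--free deconvolution]{Dimension--Free Deconvolution of Rectangle
Probabilities: the Lee--Yang Criterion and Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

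\begin{document}

\begin{abstract}
Zeros of the error characteristic function are usually regarded as an obstacle
to deconvolution. We show that in high dimensions they are indispensable.
An arbitrary random vector in $\bR^d$ is observed with independent errors in its
coordinates, all having a known non--degenerate law $G$. Probabilities of
rectangles are to be estimated from $n$ observations, with a tolerance $h>0$ in
the position of the faces. We prove that the minimax risk tends to zero
uniformly in $d$, for every $h$, if and only if $G$ has bounded support and all
zeros of its Laplace transform lie on the imaginary axis. Uniform and symmetric
binomial errors have this property, and no error with a non--vanishing
characteristic function has it. If in addition the Laplace transform obeys a
polynomial lower bound near the axis, the risk decays as a power of $n$ that
does not depend on $d$. For the $m$--fold convolution of a uniform law the
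optimal power is of order $h^m$, and for $m=1$ we find it exactly. In contrast,
for bounded ordinary smooth errors with a non--vanishing characteristic function
and small $h$, consistent estimation is possible if and only if
$\log d=o(\log n)$.

\medskip
\noindent\textbf{\textit{2020 AMS subject classification:}} 62G05, 62G20, 62C20

\noindent\textbf{\textit{Keywords and phrases:}} Deconvolution, High Dimension,
Minimax Risk, Laplace Transform, Lee--Yang Property, Population Recovery
\end{abstract}

\maketitle

\section{Introduction}

Deconvolution is the task of recovering a probability distribution from a sample
contaminated by additive noise. We study it for random vectors of arbitrary
length. The data are
\[
Y_i=X_i+\epsilon_i,\qquad i=1,\ldots,n,\quad n\geq 2,
\]
where $X_1,\ldots,X_n$ are independent vectors in $\bR^d$ with unknown law $P$.
The $nd$ coordinates of the errors are independent of each other and of the
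$X_i$'s, and they have a known non--degenerate law $G$. Nothing is assumed about
the smoothness, the tails or the dependence structure of $P$.

We estimate probabilities of rectangles $Q=I_1\times\cdots\times I_d$, where the
$I_j$ are closed intervals, possibly unbounded or reduced to a point. This covers
the joint distribution function, the distribution function of the largest
coordinate, and the weights of atoms. If $G$ has a density, an atom on a face of
$Q$ cannot be told from one just outside, even for $d=1$. We therefore fix a
tolerance $h>0$, put $Q^h:=Q+[-h,h]^d$, and measure the loss of an estimator
$\hat P(Q)$ by
\[
\Delta_h(\hat P,P;Q):=\dist\big(\hat P(Q),\,[P(Q),P(Q^h)]\big).
\]
When $P$ is carried by $\bZ^d$, the intervals have integer endpoints and $h<1$,
this is simply $|\hat P(Q)-P(Q)|$. The {\em minimax risks} for one rectangle and
for all rectangles at once are
\[
\cR_{n,d}(h):=\sup_Q\inf_{\hat P}\sup_P\rE_P\,\Delta_h(\hat P,P;Q),\qquad
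\bar\cR_{n,d}(h):=\inf_{\hat P}\sup_P\rE_P\sup_Q\Delta_h(\hat P,P;Q),
\]
where $P$ ranges over all laws on $\bR^d$. We write
$\cR_{n,\infty}(h):=\sup_d\cR_{n,d}(h)$. Without errors, $P(Q)$ is estimated
with accuracy $n^{-1/2}$ in every dimension, so a dependence of $\cR_{n,d}$ on
$d$ beyond this level is due to the noise. We say that $G$ {\em admits
dimension--free deconvolution} if $\cR_{n,\infty}(h)\to0$ as $n\to\infty$ for
every $h>0$. Our aim is to find all such laws and the corresponding rates.

For fixed $d$ the theory is well developed; see \cite{CH,Fan,Meister} for
densities, \cite{DGJ} for distribution functions, and \cite{CL,LW} for several
variables. Let $\phi_g(z):=\int e^{-zx}\,\rd G(x)$. The errors that this theory
regards as most favorable are the following ones.

\begin{assume}[\textbf{E0}]
There are $c>0$ and $\gamma\geq0$ such that
$|\phi_g(i\omega)|\geq c(1+|\omega|)^{-\gamma}$ for all $\omega\in\bR$.
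\end{assume}

Errors whose characteristic function has zeros were treated in
\cite{GJ,HM,DM}, among others. Belomestny and Goldenshluger \cite{BG} constructed
one--sided deconvolution kernels by Laplace inversion, and showed that for a wide
class of errors the zeros cost nothing if the target density has light tails.
Goldenshluger and Kim \cite{GK} determined the cost for heavy tails. For the
$m$--fold convolution of a uniform law and $\alpha$--H\"older densities bounded
by a multiple of $|x|^{-q}$, $1<q<2m-1$, the pointwise minimax rate is
$n^{-\alpha/(2\alpha+2m+1+r)}$ with $r=\alpha(2m-1-q)/q$. In all these results
zeros are at best harmless.

Rates free of the dimension are known in {\em population recovery}, a problem
introduced by Dvir et al.\ \cite{DRWY}. There $X\in\{0,1\}^d$, and each bit is
either erased or flipped at random. Moitra and Saks \cite{MS} proved that a
polynomial sample size suffices for every fixed erasure probability. Polyanskiy,
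Suresh and Wu \cite{PSW} showed that, if a bit survives with probability
$p\leq1/2$, then the worst rate over all $d$ is $n^{-p/(2-2p)}$ up to logarithms.
For flipped bits the sample size has to be exponential in $d^{1/3}$
\cite{DOS,PSW}. These papers are the closest to ours, and we borrow from them the
use of analytic continuation. With a binary alphabet, however, the unknown law
has no tails, and the phenomenon described next does not arise.

We prove that $G$ admits dimension--free deconvolution if and only if it has
bounded support and {\em all} zeros of $\phi_g$ lie on the imaginary axis
(Theorem~\ref{th:criterion}). This reverses the usual ranking of error
distributions. The two prototypes of \cite{GK}, convolutions of uniform laws and
symmetric binomial laws, satisfy the criterion. Every law with a non--vanishing
characteristic function violates it.

We also quantify both sides of the criterion. When it holds and $\phi_g$ obeys a
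polynomial lower bound near the axis, $\cR_{n,\infty}(h)$ decays as a power of
$n$. The power is bounded from above and below in terms of the mass that $G$ puts
near an endpoint of its support (Theorems~\ref{th:upper} and~\ref{th:lower}). For
the $m$--fold uniform convolution it is of exact order $h^m$
(Corollary~\ref{cor:uniform}). For bounded errors satisfying (E0) and small $h$,
the power in dimension $d$ is of exact order $1/\log(e+d/\log n)$
(Theorem~\ref{th:standard}).

Section~\ref{sec:construction} describes the estimator.
Section~\ref{sec:minimax} contains the criterion and the dimension--free rates.
Section~\ref{sec:standard} treats errors that violate the criterion, and
Section~\ref{sec:conclusion} discusses the scope of the results. Proofs are
collected in the Appendix.

\section{Estimator Construction}\label{sec:construction}

From now on $\epsilon$ denotes a scalar random variable with law $G$. Whenever
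$G$ has bounded support, we translate it so that the convex hull of the support
is $[-\theta,\theta]$. This does not change the risks.

\subsection{Idea of Construction}

The linear functional strategy used in \cite{BG,GK} looks for kernels $K$ and $L$
with $\rE L(x+\epsilon)=K(x)$. Since the errors are independent, one then has,
for a single observation with coordinates $Y_j=X_j+\epsilon_j$,
\begin{equation}\label{eq:product}
\rE\Big[\prod_{j=1}^dL(Y_j)\,\Big|\,X\Big]=\prod_{j=1}^dK(X_j).
\end{equation}
If $K$ is close to the indicator of $(-\infty,0]$, this gives an estimator of the
distribution function at the origin. Its variance is bounded uniformly in $d$
when $|L|\leq1$.

In one case this works exactly. Let $\epsilon=\pm1/2$ with equal probabilities.
Put $L(y)=1$ for $y\leq1/2$ and $L(y)=(-1)^{\lceil y-1/2\rceil}$ for $y>1/2$.
Then $K$ is the indicator of $(-\infty,0]$, and we get an unbiased estimator with
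variance at most $1/n$ in every dimension.

In general, the requirements $|L|\leq1$ and $K=1$ on $(-\infty,0]$ force $L=1$
almost everywhere on $(-\infty,\theta]$. The equation for $L$ must therefore be
solved from left to right. A zero $z_0$ of $\phi_g$ contributes a term
$e^{-z_0y}$ to the solution, which grows exponentially if $\re z_0<0$. Zeros with
$\re z_0>0$ do the same at the opposite face of a rectangle. Zeros on the
imaginary axis produce only polynomial growth, as in the one--sided kernels of
\cite{BG,GK}.

Even polynomial growth is incompatible with $|L|\leq1$. We therefore embed $K$
into a family $K_\xi$ that is bounded by one and analytic in $\xi$ on the unit
disc. The kernel we want corresponds to a point $\xi=t\in(0,1)$. On a small
circle $|\xi|=r$ the family has inverse kernels $L_\xi$ with $|L_\xi|\leq1$. We
use (\ref{eq:product}) on that circle and extrapolate to $\xi=t$.

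\subsection{Measurement Error Distributions}

\begin{assume}[\textbf{LY}]
$G$ has bounded support, and all zeros of the entire function $\phi_g$ lie on the
imaginary axis.
\end{assume}

In statistical mechanics this location of the zeros is called the Lee--Yang
property \cite{LY,Newman}. Under (LY), Hadamard's factorization gives
$\phi_g(z)=e^{cz}\prod_k(1+z^2/\omega_k^2)$ with real $c$ and $\omega_k$. Hence
$G$ is symmetric, $c=0$ by our centering, and
\begin{equation}\label{eq:monotone}
s\mapsto|\phi_g(s+i\omega)|\ \text{ is non--decreasing on }[0,\infty)\text{ for
every }\omega\in\bR.
\end{equation}
The same factorization shows that $\phi_g$ has at least one complex zero for
every non--degenerate $G$ with bounded support. For rates of convergence we need
a bound on the multiplicity of the zeros and on the decay of $\phi_g$.

\begin{assume}[\textbf{M}]
There are $c>0$, $m\geq1$ and $\gamma\geq0$ such that
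\[
|\phi_g(s+i\omega)|\geq c\,s^m(1+|\omega|)^{-\gamma},\qquad 0<s\leq1,\ \
\omega\in\bR.
\]
\end{assume}

Both assumptions are preserved under convolution, and neither requires the zeros
to be equally spaced. They hold in the following examples.
\begin{itemize}
\item[(a)] The $m$--fold convolution of a uniform law, with $\gamma=m$. Indeed,
$|\sinh(s+i\omega)|\geq s$.
\item[(b)] The binomial law ${\rm Bin}(m,1/2)$, with $\gamma=0$. Indeed,
$|\cosh(s+i\omega)|\geq s$.
\end{itemize}
Assumption (LY) fails for every asymmetric law. A symmetric law on $\{-1,0,1\}$
satisfies it if and only if its mass at $0$ is at most $1/2$.

\subsection{Kernels and Estimator}\label{sec:kernels}

Let $G$ have bounded support and let $0<h<\theta/2$. Put
\[
V:=\theta-\epsilon\in[0,2\theta],\qquad \tau(u):=\rP(V\leq u),\qquad
\cA\kappa(x):=\rE\,\kappa(x-V).
\]
Thus $\tau(u)>0$ is the mass of $G$ within distance $u>0$ of its right endpoint.
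A bar will mark objects built from $-\epsilon$ in place of $\epsilon$; for
symmetric $G$ the bars can be ignored. Define
\[
p:=\min\{\tau(h/4),\bar\tau(h/4)\}\leq\tfrac12,\qquad t:=1-\frac p2,\qquad
a(\xi):=\frac{(1-t^2)\,\xi}{t(1-t\xi)}.
\]
Fix a non--increasing function $\chi\in C^\infty(\bR)$ equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$. Let
\[
\ell(x):=\chi(4x/h),\qquad K_0:=\cA\ell,\qquad
w(x):=K_0(x)\,\big[1-\chi(2x/h-1)\big].
\]
Then $K_0=1$ on $(-\infty,0]$ and $K_0\leq1-p$ on $[h/2,\infty)$. The function
$w$ is smooth, it is supported in $[h/2,2\theta+h/4]$, and $0\leq w\leq K_0$. The
kernel we want is $K_0-w$, which equals $1$ on $(-\infty,0]$ and $0$ on
$[h,\infty)$. To reach it we need one--sided approximate solutions of
$\cA\kappa=w$.

\begin{condition}[\textbf{K}]
There are numbers $\delta\in[0,p/10]$, $M>0$, $D\geq1$, a real function
$\tilde w$ and continuously differentiable functions $\kappa_0,\kappa_1,\ldots$,
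all vanishing on $(-\infty,h/2]$, such that for every $j\geq0$
\[
|\tilde w-w|\leq\delta,\qquad \|\kappa_j'\|_1\leq MD^j,\qquad
|\cA\kappa_j-\tilde w|\leq 2^{-j}\,\frac{1-K_0}{70}.
\]
The same holds for $-\epsilon$, with the same $\delta$, $M$ and $D$.
\end{condition}

We form the Abel means
\[
\kappa^\xi:=\Big(1-\frac\xi t\Big)\sum_{j\geq0}\Big(\frac\xi t\Big)^j\kappa_j,
\qquad
E^\xi:=\Big(1-\frac\xi t\Big)\sum_{j\geq0}\Big(\frac\xi t\Big)^j
(\cA\kappa_j-\tilde w),
\]
put $r:=1/(4\max\{D,pM\})$, and define
\begin{align*}
K_\xi(x)&:=K_0(x)-a(\xi)\big[\tilde w(x)+E^\xi(x)\big], &&|\xi|\leq1,\\
L_\xi(y)&:=\ell(y-\theta)-a(\xi)\,\kappa^\xi(y-\theta), &&|\xi|=r.
\end{align*}
For an interval $I=[u,v]$ let
\[
K^I_\xi(x):=K_\xi(x-v)+\bar K_\xi(u-x)-1,\qquad
L^I_\xi(y):=L_\xi(y-v)+\bar L_\xi(u-y)-1,
\]
where a term with an infinite endpoint is replaced by $1$. Finally, for an
integer $N\geq1$ put
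\[
q_N(\xi):=\sum_{k=0}^{N-1}\big(1-t^{2(N-k)}\big)(t/\xi)^k .
\]
Writing $\langle\,\cdot\,\rangle_r$ for the average over the circle $|\xi|=r$, we
define the estimator by
\begin{equation}\label{eq:estimator}
\hat P_N(Q):=\re\bigg\langle q_N(\xi)\,\frac1n\sum_{i=1}^n\prod_{j=1}^d
L^{I_j}_\xi(Y_{ij})\bigg\rangle_r .
\end{equation}

\begin{lemma}\label{lem:main}
Let $G$ have bounded support and let Condition {\rm (K)} hold. Put
\[
\nu:=\frac{\log(1/t)}{2\log(1/r)}\ \geq\ \frac{p}{4\log(4\max\{D,pM\})}.
\]
Then, with an absolute constant $C$,
\[
\cR_{n,\infty}(h)\leq\delta+3n^{-\nu},\qquad
\bar\cR_{n,d}(h)\leq\delta+C\Big(\frac{d\log n}{n}\Big)^{\nu}.
\]
Each bound, unless trivial, is attained by (\ref{eq:estimator}) with the choice
of $N$ given in the proof.
\end{lemma}

\section{Minimax Results}\label{sec:minimax}

\subsection{Criterion for Dimension--Free Deconvolution}

Our main result makes no regularity assumption on the errors.

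\begin{theorem}\label{th:criterion}
A non--degenerate law $G$ on $\bR$ admits dimension--free deconvolution if and
only if it satisfies Assumption {\rm (LY)}. More precisely:
\begin{itemize}
\item[(a)] If {\rm (LY)} holds, then for every $h>0$ one has
$\cR_{n,\infty}(h)\to0$, and $\bar\cR_{n,d_n}(h)\to0$ whenever
$d_n=o(n/\log n)$.
\item[(b)] If {\rm (LY)} fails, then there are $h_0>0$ and $c>0$ such that
$\cR_{n,\infty}(h)\geq c$ for all $h\leq h_0$ and all $n$.
\end{itemize}
\end{theorem}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] Suppose that the characteristic function of $G$ never vanishes. Then
either the support is unbounded, or $\phi_g$ has a zero off the imaginary axis.
So part (b) applies to all standard errors, ordinary smooth or super--smooth.
\item[(b)] The obstruction can be described directly. If $\phi_g(z_0)=0$ and
$\re z_0<0$, the perturbation $e^{z_0x}\mathbf 1\{x>0\}$ is integrable, and its
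convolution with $G$ vanishes beyond $\theta$. It thus leaves traces only in the
range that non--positive coordinates also produce. Placed in one coordinate out
of many, it goes unnoticed. If $\re z_0=0$, this perturbation has infinite mass
and is not available.
\end{itemize}
\end{remark}

\subsection{Rates of Convergence}

\begin{theorem}\label{th:upper}
Let Assumptions {\rm (LY)} and {\rm (M)} hold. There is $c>0$, depending only on
$G$, such that for all $0<h<\theta/2$ and all $n$ and $d$
\[
\cR_{n,\infty}(h)\leq3n^{-\nu(h)},\qquad
\bar\cR_{n,d}(h)\leq C\Big(\frac{d\log n}{n}\Big)^{\nu(h)},\qquad
\nu(h):=\frac{c\,\tau(h/4)}{\log\frac{\theta}{h\,\tau(h/4)}},
\]
where $C$ is an absolute constant.
\end{theorem}

The presence of $\tau$ in the exponent is unavoidable.

\begin{theorem}\label{th:lower}
Let $G$ have bounded support, and let $h>0$ satisfy $\tau(h)\leq1/2$. Then for
all $n$
\[
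\cR_{n,\infty}(h)\geq\frac{n^{-\nu_*(h)}}{28\,[1+\nu_*(h)\log n]},\qquad
\nu_*(h):=\frac{\tau(h)}{2[1-\tau(h)]}.
\]
\end{theorem}

For the errors studied in \cite{GK} the logarithm in $\nu(h)$ can be removed.

\begin{corollary}\label{cor:uniform}
Let $G$ be the $m$--fold convolution of the uniform law on
$[-\theta/m,\theta/m]$.
\begin{itemize}
\item[(a)] There are $c_1,c_2>0$, depending only on $m$ and $\theta$, such that
for all $0<h<\theta/2$ and all $n$
\[
\tfrac1{28}\,n^{-c_2h^m}\leq\cR_{n,\infty}(h)\leq3\,n^{-c_1h^m}.
\]
\item[(b)] If $m=1$ and $0<h\leq\theta$, then $\nu_*(h)=h/(4\theta-2h)$ and
\[
\frac{n^{-\nu_*(h)}}{28\,[1+\nu_*(h)\log n]}\leq\cR_{n,\infty}(h)\leq
n^{-\nu_*(h)}.
\]
\end{itemize}
\end{corollary}

\begin{remark}\mbox{}
\begin{itemize}
\item[(a)] By Corollary~\ref{cor:uniform}(a), the finest tolerance at which a
fixed small risk can be achieved in all dimensions is of exact order
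$(\log n)^{-1/m}$.
\item[(b)] Let $G={\rm Bin}(m,1/2)$ and let $P$ be any law on $\bZ^d$. By
Theorem~\ref{th:upper}, each probability $P(\{x\})$ can be estimated at a
polynomial rate that is free of $d$. The whole mass function and distribution
function can be estimated in the supremum norm at the rate $(d\log n/n)^{\nu}$,
where $\nu>0$ depends only on $m$.
\item[(c)] Let $P$ consist of finitely many atoms, each of weight at least
$\alpha$. If $\sup_Q\Delta_h<\alpha/2$, the set $\{x:\hat P_N(\{x\})>\alpha/2\}$
contains all the atoms and lies within distance $h$ of them in the supremum norm.
Under (LY) and (M), with $h$ fixed, the locations in such a mixture are therefore
recovered from a sample that is nearly linear in $d$ and polynomial in
$1/\alpha$. No separation between the atoms is needed.
\end{itemize}
\end{remark}

\section{Standard Error Distributions}\label{sec:standard}

We now ask how fast the risk deteriorates with $d$ when (LY) fails. Put
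\[
\lambda_{n,d}:=\frac{\log n}{\log(e+d/\log n)}.
\]

\begin{theorem}\label{th:standard}
In the following statements the positive constants $c$ and $C$ depend only on $G$
and $h$.
\begin{itemize}
\item[(a)] Let $G$ have bounded support, and let $\phi_g$ have a zero off the
imaginary axis. Then there is $h_0>0$ such that for $h\leq h_0$ and all $n$ and
$d$
\begin{equation}\label{eq:curse}
\cR_{n,d}(h)\geq c\exp(-C\lambda_{n,d}).
\end{equation}
The same bound holds for any $G$ and $h$ such that the law of $\epsilon+2h$ has
finite $\chi^2$--divergence from $G$.
\item[(b)] Let $G$ have bounded support and satisfy Assumption {\rm (E0)}. Then
for every $h>0$ and all $n$ and $d$
\[
\cR_{n,d}(h)\leq3\exp(-c\lambda_{n,d}).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Both parts apply to bounded errors satisfying (E0), such as a biased Bernoulli
law or a truncated exponential law. For these errors and $h\leq h_0$, one has
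$\cR_{n,d_n}(h)\to0$ if and only if $\log d_n=o(\log n)$. In particular, when
$d_n$ is a small power of $n$, even one value of a rectangle probability is out
of reach, whereas under (LY) all rectangles are estimated simultaneously. The
$\chi^2$ condition in part (a) covers normal, Laplace and Cauchy errors; we do
not claim that (\ref{eq:curse}) is sharp for them.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

The proof of Theorem~\ref{th:criterion} treats the two half--planes separately.
It shows that, for bounded errors, the distribution function alone, that is, the
rectangles $\prod_j(-\infty,v_j]$, can be estimated free of the dimension if and
only if $\phi_g$ has no zeros with $\re z<0$.

As in \cite{GK}, the zeros act through the tails of $P$. Suppose that $P$ is
known to be carried by $[-R,R]^d$ with $R$ fixed. Then Condition (K) is needed
only on $(-\infty,2R]$, the measure $\mu$ in the proof of Lemma~\ref{lem:dense}
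has compact support from the start, and every bounded error allows
dimension--free consistency. A polynomial tail condition does not have this
effect. For bounded errors violating (LY), the laws used to prove
Theorem~\ref{th:criterion}(b) satisfy $P(\|X\|_\infty>x)\leq Ce^{-cx}$ uniformly
in $d$.

The exact exponent of the rate is obtained here only for uniform errors. For
their $m$--fold convolutions, $m\geq2$, we know it up to a constant factor. We do
not know whether the logarithm in Theorem~\ref{th:upper} is needed in general, or
what the rates are under (LY) when (M) fails.

\begin{thebibliography}{99}

\bibitem{Babenko} K.~I. Babenko. On the best approximation of a class of analytic
functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 22:631--640, 1958.

\bibitem{BG} D.~Belomestny and A.~Goldenshluger. Density deconvolution under
general assumptions on the distribution of measurement errors.
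\emph{Ann. Statist.}, 49(2):615--649, 2021.

\bibitem{Beurling} A.~Beurling. On two problems concerning linear
transformations in Hilbert space. \emph{Acta Math.}, 81:239--255, 1949.

\bibitem{CH} R.~J. Carroll and P.~Hall. Optimal rates of convergence for
deconvolving a density. \emph{J. Amer. Statist. Assoc.}, 83:1184--1186, 1988.

\bibitem{CL} F.~Comte and C.~Lacour. Anisotropic adaptive kernel deconvolution.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:569--609, 2013.

\bibitem{DGJ} I.~Dattner, A.~Goldenshluger and A.~Juditsky. On deconvolution of
distribution functions. \emph{Ann. Statist.}, 39:2477--2501, 2011.

\bibitem{DOS} A.~De, R.~O'Donnell and R.~A. Servedio. Sharp bounds for population
recovery. \emph{Theory of Computing}, 16, 2020.

\bibitem{DM} A.~Delaigle and A.~Meister. Nonparametric function estimation under
Fourier-oscillating noise. \emph{Statist. Sinica}, 21:1065--1092, 2011.

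\bibitem{DRWY} Z.~Dvir, A.~Rao, A.~Wigderson and A.~Yehudayoff. Restriction
access. In \emph{Innovations in Theoretical Computer Science}, 2012.

\bibitem{Fan} J.~Fan. On the optimal rates of convergence for nonparametric
deconvolution problems. \emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem{GK} A.~Goldenshluger and T.~Kim. Density deconvolution with
non--standard error distributions: rates of convergence and adaptive estimation.
\emph{Electron. J. Stat.}, 15(1):3394--3427, 2021.

\bibitem{GJ} P.~Groeneboom and G.~Jongbloed. Density estimation in the uniform
deconvolution model. \emph{Statist. Neerlandica}, 57:136--157, 2003.

\bibitem{HM} P.~Hall and A.~Meister. A ridge-parameter approach to deconvolution.
\emph{Ann. Statist.}, 35:1535--1558, 2007.

\bibitem{Hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial
Differential Operators I}. Springer, second edition, 1990.

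\bibitem{LY} T.~D. Lee and C.~N. Yang. Statistical theory of equations of state
and phase transitions. II. \emph{Phys. Rev.}, 87:410--419, 1952.

\bibitem{LW} O.~Lepski and T.~Willer. Oracle inequalities and adaptive estimation
in the convolution structure density model. \emph{Ann. Statist.}, 47:233--287,
2019.

\bibitem{Levin} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American
Mathematical Society, 1996.

\bibitem{Meister} A.~Meister. \emph{Deconvolution Problems in Nonparametric
Statistics}. Springer, 2009.

\bibitem{MS} A.~Moitra and M.~Saks. A polynomial time algorithm for lossy
population recovery. In \emph{IEEE Symposium on Foundations of Computer Science},
2013.

\bibitem{Newman} C.~M. Newman. Zeros of the partition function for generalized
Ising systems. \emph{Comm. Pure Appl. Math.}, 27:143--159, 1974.

\bibitem{PSW} Y.~Polyanskiy, A.~T. Suresh and Y.~Wu. Sample complexity of
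population recovery. In \emph{Conference on Learning Theory}, 2017.

\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix
\section{Proofs}

We write $\phi_\mu(z)=\int e^{-zx}\,\rd\mu(x)$ for the Laplace transform of a
measure or a function, and $\TV$ for the total variation distance. All lower
bounds rest on the following observation. Suppose that
$P_+(Q)-P_-(Q^h)\geq\Delta$. Then the losses of any estimator under $P_+$ and
$P_-$ add up to at least $\Delta$. Therefore
\begin{equation}\label{eq:two-point}
\cR_{n,d}(h)\geq\tfrac12\Delta\,(1-T_n),
\end{equation}
where $T_n\leq nT_1$ is the total variation distance between the two laws of
$(Y_1,\ldots,Y_n)$. Lemmas~\ref{lem:extrapolation}--\ref{lem:inverse} are proved
in Section~\ref{sec:aux}.

\subsection{Proof of Lemma~\ref{lem:main}}

(a). We first verify three properties of the kernels. They hold equally for the
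barred kernels.
\begin{itemize}
\item[(P1)] For each $x$, $K_\xi(x)$ is analytic in $\xi$ near the closed unit
disc. On this disc $|K_\xi(x)|\leq1$, and $K_\xi(x)=1$ for $x\leq0$.
\item[(P2)] $K_t$ is real, $K_t\geq-\delta$, and $|K_t(x)|\leq\delta$ for
$x\geq h$.
\item[(P3)] For $|\xi|=r$ one has $\rE L_\xi(x+\epsilon)=K_\xi(x)$. Moreover,
$L_\xi=1$ on $(-\infty,\theta]$, $|L_\xi|\leq1$ and $\|L_\xi'\|_1\leq2$.
\end{itemize}
Note that $t\geq3/4$ and
\[
1-a(\xi)=\frac1t\cdot\frac{t-\xi}{1-t\xi}.
\]
Hence $a(t)=1$, and on the unit disc $|1-a|\leq1/t$ and $|a|\leq7/3$. The series
$E^\xi$ converges for $|\xi|<2t$, and on the unit disc
\[
|E^\xi|\leq\frac73\cdot3\cdot\frac{1-K_0}{70}=\frac{1-K_0}{10}.
\]
If $x<h/2$, then $\tilde w(x)=\cA\kappa_j(x)=0$ because $V\geq0$, so that
$K_\xi(x)=K_0(x)$. If $x\geq h/2$, then $p\leq1-K_0(x)$, which gives
$1-K_0/t\geq t-K_0\geq(1-K_0)/2$. For such $x$ we write
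\[
K_\xi=(K_0-w)+(1-a)w-a(\tilde w-w)-aE^\xi
\]
and obtain
\[
|K_\xi|\leq\frac{K_0}{t}+\frac73\Big(\frac p{10}+\frac{1-K_0}{10}\Big)
\leq1-\frac{1-K_0}{2}+\frac7{15}(1-K_0)\leq1 .
\]
This proves (P1). Since $E^t=0$, we have $K_t=K_0-\tilde w$, and (P2) follows.

Now let $|\xi|=r$. Then $|\xi/t|D\leq1/3$, so
$\|\kappa^\xi\|_\infty\leq\|(\kappa^\xi)'\|_1\leq2M$. The Abel weights sum to
one, hence $\cA\kappa^\xi=\tilde w+E^\xi$. Together with
$x+\epsilon-\theta=x-V$ this gives the identity in (P3). Next, $1-t^2\leq p$ and
$r\leq1/4$ imply
\begin{equation}\label{eq:a-small}
|a(\xi)|\leq2pr .
\end{equation}
Thus $a(\xi)\kappa^\xi$ has supremum and total variation at most $4prM\leq1$. It
vanishes on $(-\infty,h/2]$, while $\ell$ vanishes on $[h/4,\infty)$. This proves
(P3).

(b). Let $I=[u,v]$. At least one of the numbers $x-v$ and $u-x$ is non--positive,
and there the kernels equal $1$. Consequently
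\begin{equation}\label{eq:factor}
K^I_\xi(x)=K_\xi(x-v)\bar K_\xi(u-x),\qquad
L^I_\xi(y)=L_\xi(y-v)\bar L_\xi(u-y).
\end{equation}
For $x\in\bR^d$ put $\Phi_x(\xi):=\prod_jK^{I_j}_\xi(x_j)$. By (P1) it is
analytic and bounded by one on the closed unit disc. By (P1) and (P2),
\[
\mathbf 1_Q(x)-\delta\leq\Phi_x(t)\leq\mathbf 1_{Q^h}(x)+\delta .
\]
For $|\xi|=r$ the conditional mean of $\prod_jL^{I_j}_\xi(Y_{1j})$ given $X_1=x$
is $\Phi_x(\xi)$. Let $Z_\xi(Q)$ be the difference between
$n^{-1}\sum_i\prod_jL^{I_j}_\xi(Y_{ij})$ and its expectation. Since $t/r\geq3$,
we have $|q_N|\leq\frac32(t/r)^{N-1}$ on the circle $|\xi|=r$. Applying
Lemma~\ref{lem:extrapolation} to each $\Phi_x$ we get
\[
\Delta_h(\hat P_N,P;Q)\leq\delta+t^N+\tfrac32(t/r)^{N-1}
\big\langle|Z_\xi(Q)|\big\rangle_r .
\]
Suppose that $\rE|Z_\xi(Q)|\leq\eta<1$ on the circle, and choose
\[
N:=\big\lceil\log(1/\eta)/\log(1/r)\big\rceil .
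\]
Then $t^N\leq\eta^{2\nu}$ and $(t/r)^{N-1}\eta\leq\eta^{2\nu}$, so
\begin{equation}\label{eq:master}
\rE\,\Delta_h(\hat P_N,P;Q)\leq\delta+3\eta^{2\nu}.
\end{equation}
If $\rE\sup_Q|Z_\xi(Q)|\leq\eta$, the same bound holds for $\rE\sup_Q\Delta_h$.
By (P3) and (\ref{eq:factor}) the products are bounded by one. Taking
$\eta=n^{-1/2}$ proves the first assertion.

(c). Fix $\xi$ and the sample. By (\ref{eq:factor}), each function
$\prod_jL^{I_j}_\xi(y_j)$ is a product of $2d$ factors bounded by one, and each
factor depends on a single endpoint. As that endpoint varies, the factor traces a
continuous curve in $L_1$ of the empirical measure. By (P3) the curve has length
at most $2$, so it has a $1/(2dn)$--net with at most $4dn+1$ points. The products
therefore have a $1/n$--net with at most $(4dn+1)^{2d}$ points. Symmetrization
and the maximal inequality for finitely many Rademacher averages
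\cite[Sections 2.2--2.3]{VW} yield, for $d\leq n$,
\[
\rE\sup_Q|Z_\xi(Q)|\leq\eta:=C_0\sqrt{d\log n/n}
\]
with an absolute constant $C_0\geq2$. If $\eta<1$, then $d\leq n$ and we use
(\ref{eq:master}). If $\eta\geq1$, the bound $3\eta^{2\nu}$ is trivial. Since
$2\nu\leq1$, the second assertion holds with $C=3C_0$. \qed

\subsection{Proof of Theorem~\ref{th:criterion}}

(a). The risks do not increase with $h$, so we may assume $h<\theta/2$. Let
$0<\delta\leq p/10$. By Lemma~\ref{lem:dense} there is a real
$\kappa\in C_c^\infty(h/2,\infty)$ with $|\cA\kappa-w|\leq\delta$. As $G$ is
symmetric, Condition (K) holds with $\tilde w=\cA\kappa$, $\kappa_j=\kappa$ and
$D=1$. The exponent $\nu>0$ in Lemma~\ref{lem:main} depends only on $G$, $h$ and
$\delta$. Hence the upper limits of both risks are at most $\delta$, and $\delta$
is arbitrarily small.

(b). If the support is bounded, let $d\to\infty$ in (\ref{eq:curse}). Otherwise,
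after a reflection, we may assume that it is unbounded above. Let
$Q=(-\infty,0]^d$, and let $\beta$ be a law on $(-\infty,0)$ with a positive
density. Then $B:=\beta\star G$ has a positive density on all of $\bR$. Let $U$
be the uniform law on $(2h,3h)$. The law $U\star G$ is absolutely continuous, so
it has a density $\Lambda$ with respect to $B$.

Put $P_+:=\beta^{\otimes d}$. Under $P_-$ one coordinate, chosen at random, has
law $U$, and the others are independent with law $\beta$. Then $P_+(Q)=1$ and
$P_-(Q^h)=0$. Moreover,
\begin{equation}\label{eq:hiding}
T_1=\frac12\int\Big|\frac1d\sum_{j=1}^d\Lambda(y_j)-1\Big|\,\rd B^{\otimes d}(y)
\longrightarrow0,\qquad d\to\infty,
\end{equation}
by the law of large numbers in $L_1$. Now (\ref{eq:two-point}) gives
$\cR_{n,\infty}(h)\geq1/2$ for all $n$ and $h$. \qed

\subsection{Proof of Theorem~\ref{th:upper}}

Here $p=\tau(h/4)$ by symmetry, and constants depend only on $G$. Let $\kappa_j$
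be the function given by Lemma~\ref{lem:inverse} for $s=c\,hp^24^{-j}$. If $c$ is
small enough, then $|\cA\kappa_j-w|\leq2^{-j}p/70$. This difference vanishes on
$(-\infty,h/2]$, and $p\leq1-K_0$ on $[h/2,\infty)$. So Condition (K) holds with
\[
\tilde w=w,\qquad\delta=0,\qquad D=4^{m+1},\qquad M=C\big(\theta/(hp)\big)^{C}.
\]
Since $\theta/(hp)\geq4$, we have $\log(4\max\{D,pM\})\leq C'\log(\theta/(hp))$.
The result follows from Lemma~\ref{lem:main}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

Step (i) reduces the problem to binomial thinning of a count. Step (ii) bounds
the risk in the thinning problem by the analytic method of \cite{PSW}.

(i). Let $Q=(-\infty,0]^d$, and let $\beta$ be the uniform law on
$[-2\theta,0]$. The law $B:=\beta\star G$ has density
\begin{equation}\label{eq:bulk}
\rP(\epsilon\geq y)/(2\theta)>0\qquad\text{at every }y\in[-\theta,\theta).
\end{equation}
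Let $Z$ be uniform on $(h,h')$ and independent of $\epsilon$. In this proof $p$
denotes $\rP(Z+\epsilon>\theta)$. We have $p\to\tau(h)\leq1/2$ as
$h'\downarrow h$, so we may assume that $12p^2\leq7/2$. The law of $Z+\epsilon$
equals $(1-p)B_1+pB_2$, where $B_2$ is carried by $(\theta,\infty)$ and $B_1$ has
a density on $[-\theta,\theta]$. By (\ref{eq:bulk}), $B_1$ is absolutely
continuous with respect to $B$.

Given a law $\pi$ on $\{0,1,\ldots\}$, define $P_\pi$ as follows. Draw $J$ from
$\pi$ and choose $\min\{J,d\}$ coordinates at random. Fill them with independent
copies of $Z$, and fill the others independently from $\beta$. Then
$P_\pi(Q)=P_\pi(Q^h)=\pi(0)$.

Given $J=j\leq d$, an observation has $J'\sim{\rm Bin}(j,p)$ coordinates drawn
from $B_2$, $j-J'$ coordinates drawn from $B_1$, and the rest drawn from $B$, all
in random positions. Replace the $B_1$--coordinates by $B$--coordinates one at a
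time. Given the positions of the other exceptional coordinates, the one being
replaced is uniformly placed among at least $d-j+1$ positions. As in
(\ref{eq:hiding}), each replacement changes the law by $o(1)$ in total variation
as $d\to\infty$. After all replacements the conditional law depends on $J'$ only.
Let $\pi'$ denote the unconditional law of $J'$. Then for any two laws $\pi_\pm$
\begin{equation}\label{eq:thinning}
\limsup_{d\to\infty}T_n\leq\TV\big((\pi_+')^{\otimes n},(\pi_-')^{\otimes n}\big).
\end{equation}

(ii). For $\lambda>0$ and $|z|<1$ let
\[
F_\lambda(z):=(1-z)^2\exp\Big(-\lambda\,\frac{1+z}{1-z}\Big)
=\sum_{j\geq0}c_j(\lambda)z^j .
\]
The coefficients are real and $c_0(\lambda)=e^{-\lambda}$. In the disc,
$|F_\lambda|\leq4$ and $|F_\lambda'|\leq4+2\lambda$. By Parseval's identity and
the Cauchy--Schwarz inequality,
\[
\sum_j|c_j(\lambda)|\leq7(1+\lambda),\qquad
\Big(\sum_j(j+2)^2c_j(\lambda)^2\Big)^{1/2}\leq12+2\lambda .
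\]
Letting $z\uparrow1$ shows that $\sum_jc_j(\lambda)=0$. A direct computation
gives
\begin{equation}\label{eq:scaling}
F_\lambda(1-p+pz)=p^2e^{-\lambda(1-p)/p}F_{\lambda/p}(z).
\end{equation}

Let $\pi_0$ be the Poisson law with random mean $W/p$, where $W$ has density
$(1+x)^{-2}$ on $(0,\infty)$. By Jensen's inequality for the gamma distribution,
\[
\pi_0'(j)=\int_0^\infty\frac{e^{-x}x^j}{j!}\,\frac{\rd x}{(1+x)^2}
\geq\frac1{(j+2)^2}.
\]
Define
\[
\pi_\pm(j):=\frac{\max\{\pm c_j(\lambda),0\}}{7(1+\lambda)}+\alpha\,\pi_0(j).
\]
The first terms have equal masses, not exceeding $1/2$. So one value
$\alpha\geq1/2$ makes both $\pi_\pm$ probability laws. Thinning substitutes
$1-p+pz$ for $z$ in a generating function. Hence, by (\ref{eq:scaling}),
\[
\chi^2(\pi_+',\pi_-')\leq2\sum_j(j+2)^2\big[\pi_+'(j)-\pi_-'(j)\big]^2
\leq2\Big[\frac{12p^2+2p\lambda}{7(1+\lambda)}\Big]^2e^{-2\lambda(1-p)/p}
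\leq\frac12\,e^{-2\lambda(1-p)/p}.
\]
Take $\lambda=p\log n/(2-2p)$. The last expression equals $1/(2n)$, so the
right--hand side of (\ref{eq:thinning}) is at most
$\frac12(e^{1/2}-1)^{1/2}\leq\frac12$. Now apply (\ref{eq:two-point}) with
$\Delta=e^{-\lambda}/(7+7\lambda)$, let $d\to\infty$, and then let
$h'\downarrow h$. \qed

\subsection{Proof of Corollary~\ref{cor:uniform}}

(a). Put $b:=2\theta/m$. The variable $V$ is a sum of $m$ independent variables
uniform on $[0,b]$. Thus $\tau(u)\asymp u^m$ on $(0,\theta]$ and $\tau(b)=1/m!$.
The lower bound follows from Theorem~\ref{th:lower}, because
$1+\nu_*\log n\leq n^{\nu_*}$.

For the upper bound we use the series kernel of \cite{BG,GK}, with geometric
damping in place of truncation. Let $Sf(x):=f(x-b)$, so that
$\cA f^{(m)}=b^{-m}(1-S)^mf$. For $0<\rho<1$ put
\[
\kappa:=b^m(1-\rho S)^{-m}w^{(m)}
=b^m\sum_{l\geq0}\binom{l+m-1}{m-1}\rho^l\,w^{(m)}(\cdot-lb).
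\]
This function vanishes on $(-\infty,h/2]$, and
\[
\cA\kappa=(1-S_\rho)^mw,\qquad S_\rho:=(1-\rho)\sum_{l\geq1}\rho^{l-1}S^l .
\]
The operator $S_\rho$ does not increase the supremum norm. Since $0\leq w\leq1$
and the support of $w$ has length at most $mb$, we have
$|S_\rho w|\leq(m+1)(1-\rho)$. Hence
\[
|\cA\kappa-w|\leq2^m(m+1)(1-\rho).
\]
This difference vanishes for $x\leq b+h/2$. For larger $x$ we have
$1-K_0(x)\geq\tau(b)=1/m!$.

For $k\geq1$, the $k$th derivative of either factor in the definition of $w$ is
$O(h^{-k})$ uniformly and $O(h^{1-k})$ in $L_1$. By the Leibniz rule,
$\|w^{(m+1)}\|_1\leq Ch^{-m}$, and so $\|\kappa'\|_1\leq Ch^{-m}(1-\rho)^{-m}$.
Let $\kappa_j$ correspond to $1-\rho=c\,2^{-j}$, with a small constant $c$
depending on $m$. Condition (K) then holds with $\tilde w=w$, $\delta=0$, $D=2^m$
and $M=Ch^{-m}$. Since $p\asymp h^m$, the product $pM$ is bounded, and
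Lemma~\ref{lem:main} gives $\nu\geq c_1h^m$.

(b). Here $\tau:=\tau(h)=h/(2\theta)\leq1/2$, and the lower bound is
Theorem~\ref{th:lower}. For the upper bound we convert the observations into data
of the erasure type considered in \cite{MS,PSW}. Call the $j$th coordinate of
$y\in\bR^d$ {\em marked} if
\[
\dist(y_j,I_j)-\theta\in\bigcup_{l\geq0}(2\theta l,\,2\theta l+h],
\]
and let $J(y)$ be the number of marked coordinates. Given $X_1=x$, the
coordinates of $Y_1$ are marked independently with probabilities $\tau d_j$,
where $d_j:=\min\{\dist(x_j,I_j)/h,1\}$. For $\re s\geq0$ put
\[
\Phi_x(s):=\prod_{j=1}^d\Big(1-d_j+d_j\,\frac{s-1}{s+1}\Big),\qquad
\zeta(s):=1-\frac{2}{\tau(1+s)}.
\]
Then $|\Phi_x|\leq1$, $\mathbf 1_Q(x)\leq\Phi_x(1)\leq\mathbf 1_{Q^h}(x)$ and
$\rE[\zeta(s)^{J(Y_1)}\,|\,X_1=x]=\Phi_x(s)$. Moreover, $|\zeta(s)|=1$ on the
line $\re s=\sigma:=(1-\tau)/\tau\geq1$.

Let $\varpi$ be the harmonic measure of the strip $0\leq\re s\leq\sigma$ at the
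point $1$; for $\sigma=1$ it is a point mass. For $\lambda>0$ the function
$e^{\lambda(s-1)}\Phi_x(s)$ is bounded and analytic in the strip, so its integral
with respect to $\varpi$ is $\Phi_x(1)$. Define
\[
\hat P(Q):=\re\int_{\re s=\sigma}e^{\lambda(s-1)}\,
\frac1n\sum_{i=1}^n\zeta(s)^{J(Y_i)}\,\rd\varpi(s).
\]
Its expected loss is at most
\[
\varpi\{\re s=0\}\,e^{-\lambda}
+\varpi\{\re s=\sigma\}\,e^{\lambda(\sigma-1)}n^{-1/2}.
\]
For $\lambda=\log n/(2\sigma)=\nu_*(h)\log n$ this equals $n^{-\nu_*(h)}$. \qed

\subsection{Proof of Theorem~\ref{th:standard}}

(a). We first construct a law $\beta$ on $(-\infty,0]$ and a signed measure $\mu$
with the following properties:
\begin{itemize}
\item[(N1)] $|\mu|(\bR)=1$, $\mu(\bR)=0$, $\mu$ is non--negative on
$(-\infty,h]$, and $\alpha:=\mu((-\infty,0])>0$;
\item[(N2)] $\mu\star G$ has a density $\Lambda\in L_2(B)$ with respect to
$B:=\beta\star G$.
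\end{itemize}
Under the $\chi^2$ condition, take for $\beta$ the unit mass at $0$, and for
$\mu$ half the difference of the unit masses at $0$ and $2h$.

In the other case we may assume, after a reflection, that $\phi_g(z_0)=0$ with
$\re z_0<0$. As $\phi_g$ is positive on the real line, $z_0$ is not real. So
there is a complex number $b$ with $\re b>0$ and $\re(b/z_0)>0$. Put
\[
f(x):=\re(be^{z_0x}),\qquad u(x):=f(x)\mathbf 1\{x>0\}.
\]
Then $u$ is integrable, $\int u=-\re(b/z_0)<0$, and $u>0$ on some interval
$(0,h_0]$. Since $\rE f(y-\epsilon)=0$ for all $y$,
\[
(u\star G)(y)=\rE\big[f(y-\epsilon)\mathbf 1\{\epsilon<y\}\big]
=-\rE\big[f(y-\epsilon)\mathbf 1\{\epsilon\geq y\}\big].
\]
Thus $u\star G$ vanishes outside $[-\theta,\theta]$, and inside it is bounded in
absolute value by $C\,\rP(\epsilon\geq y)$. Let $\beta$ be uniform on
$[-2\theta,0]$, and let $\mu$ be the positive multiple of
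$u(x)\,\rd x+\re(b/z_0)\,\beta$ that has total variation one. Then (N1) holds for
$h\leq h_0$. By (\ref{eq:bulk}), (N2) holds with a bounded $\Lambda$.

Let $1\leq k\leq d$ and $Q=(-\infty,0]^d$. The positive and negative parts of
$\mu^{\otimes k}$ have mass $1/2$ each. Under $P_\pm$, choose $k$ coordinates at
random and give them the joint law $2(\mu^{\otimes k})_\pm$; the other
coordinates are independent with law $\beta$. By (N1),
\[
P_+(Q)=2\alpha^k,\qquad P_-(Q^h)=0 .
\]
Put $\sigma^2:=\int\Lambda^2\,\rd B$. Since $\int\Lambda\,\rd B=0$, the products
$\prod_{j\in S}\Lambda(y_j)$ for distinct sets $S$ are orthogonal under
$B^{\otimes d}$. Therefore
\[
T_1=\int\bigg|\binom dk^{-1}\sum_{|S|=k}\prod_{j\in S}\Lambda(y_j)\bigg|\,
\rd B^{\otimes d}(y)\leq\sigma^k\binom dk^{-1/2}
\leq\Big(\frac{\sigma^2k}{d}\Big)^{k/2}.
\]

Let $x:=d/\log(2n)$, and suppose first that $x\geq\max\{e^4,4\sigma^4\}$. Take
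$k=\lceil4\log(2n)/\log x\rceil$. Then $k\leq2\log(2n)\leq d$ and
$\sigma^2k/d\leq2\sigma^2/x\leq x^{-1/2}$. Hence $T_1\leq x^{-k/4}\leq1/(2n)$,
and (\ref{eq:two-point}) gives $\cR_{n,d}(h)\geq\alpha^k/2$. This is
(\ref{eq:curse}), because $k\leq1+C\lambda_{n,d}$.

For smaller $x$ we have $\lambda_{n,d}\geq c\log n$, so it suffices to show that
$\cR_{n,d}(h)\geq1/(8n)$. Let $P_-$ be a point mass outside $Q^h$, and let $P_+$
be obtained from it by moving mass $1/(2n)$ to the origin. The bound follows from
(\ref{eq:two-point}).

(b). We may assume $h<\theta/2$. Since $w\in C_c^\infty(\bR)$, Assumption (E0)
and Fourier inversion give a bounded solution $\kappa$ of $\cA\kappa=w$. It need
not vanish on a half--line. Let $\bar\kappa$ be the analogous function for
$-\epsilon$, and let $M$ bound both. For $r\leq1/4$ put
\[
K_\xi:=K_0-a(\xi)w,\qquad
L_\xi(y):=\ell(y-\theta)-a(\xi)\kappa(y-\theta),
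\]
and define $K^I_\xi$, $L^I_\xi$ and $\hat P_N$ as in Section~\ref{sec:kernels}.
Properties (P1) and (P2) hold with $\delta=0$, and so does the identity in (P3).
These are all that is used to derive (\ref{eq:master}).

By (\ref{eq:a-small}), $|L^I_\xi|\leq1+4prM\leq1+2rM$ for $|\xi|=r$. Choose
\[
r:=\min\Big\{\frac14,\ \frac{\log n}{8Md}\Big\}.
\]
Then the products in (\ref{eq:estimator}) are bounded by
$e^{2rMd}\leq n^{1/4}$, and (\ref{eq:master}) applies with $\eta=n^{-1/4}$. It
remains to note that $2\nu=\log(1/t)/\log(1/r)\geq c/\log(e+d/\log n)$. \qed

\subsection{Auxiliary Results}\label{sec:aux}

The first lemma is Babenko's approximation formula \cite{Babenko}. We include its
short proof.

\begin{lemma}\label{lem:extrapolation}
Let $\Phi$ be analytic near the closed unit disc and bounded by one on it. Then
for $0<r<1$ and $0<t<1$ one has $|\Phi(t)-\langle q_N\Phi\rangle_r|\leq t^N$.
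\end{lemma}

\begin{proof}
Let $\Phi(\xi)=\sum_kb_k\xi^k$. Then
$\langle q_N\Phi\rangle_r=\sum_{k<N}b_k(t^k-t^{2N-k})$, so
\[
\Phi(t)-\langle q_N\Phi\rangle_r=t^N\sum_{k\geq0}b_kt^{|k-N|}
=t^N\Big\langle\xi^{-N}\Phi(\xi)\sum_{l\in\bZ}t^{|l|}\xi^l\Big\rangle_1 .
\]
The last sum is the Poisson kernel, which is positive and has average one.
\end{proof}

The next lemma is a statement on one--sided translates in the spirit of
Beurling's theorem \cite{Beurling}. Its proof uses three classical facts
\cite{Levin,Hormander}.
\begin{itemize}
\item[(F1)] An entire quotient of two entire functions of exponential type is of
exponential type.
\item[(F2)] An entire function of exponential type that is bounded on the
imaginary axis is the Laplace transform of a compactly supported distribution
(Paley--Wiener--Schwartz).
\item[(F3)] When two non--zero compactly supported measures are convolved, the
right endpoints of their supports add (Titchmarsh).
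\end{itemize}

\begin{lemma}\label{lem:dense}
Let $G$ have bounded support, and let $\phi_g$ have no zeros with $\re z<0$. Then
for every $x_0\in\bR$ the functions $\cA\kappa$, with real
$\kappa\in C_c^\infty(x_0,\infty)$, are uniformly dense in the space of real
continuous functions that vanish on $(-\infty,x_0]$ and at infinity.
\end{lemma}

\begin{proof}
We may take $x_0=0$. The functions $\cA\kappa$ belong to this space because
$0\leq V\leq2\theta$. By the Hahn--Banach theorem it suffices to show that a
finite signed measure $\mu$ on $(0,\infty)$ that annihilates all of them is zero.

Let $\upsilon$ be the convolution of $\mu$ with the law of $-V$. By assumption
$\upsilon$ vanishes on $(0,\infty)$, so it is carried by $[-2\theta,0]$. For
$\re z\geq0$,
\[
\phi_\upsilon(z)=\phi_\mu(z)\,e^{\theta z}\phi_g(z).
\]
Consider the meromorphic function $\phi_\upsilon(z)/[e^{\theta z}\phi_g(z)]$. It
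has no poles with $\re z<0$. For $\re z\geq0$ it agrees with the bounded function
$\phi_\mu$, so it has no poles there either. Hence it is entire. By (F1) and
(F2), $\mu$ has compact support. If $\mu\neq0$, then (F3) gives
$\max\supp\upsilon=\max\supp\mu>0$, a contradiction.
\end{proof}

Under Assumption (M) the approximation can be made explicit.

\begin{lemma}\label{lem:inverse}
Let {\rm (LY)} and {\rm (M)} hold, $0<h<\theta/2$ and $0<s\leq1/2$. There is a
smooth function $\kappa$, vanishing on $(-\infty,h/2]$, such that
\[
\|\cA\kappa-w\|_\infty\leq C\sqrt{s/h},\qquad
\|\kappa'\|_1\leq C(\theta/h)^{C}s^{-m-1},
\]
where $C$ depends only on $G$.
\end{lemma}

\begin{proof}
Let $H(z):=\rE e^{-zV}$. By symmetry, $H(z)=e^{-\theta z}\phi_g(z)$. Define
\[
\kappa(x):=\frac1{2\pi}\int_{-\infty}^\infty
\frac{\phi_w(i\omega)}{H(s+i\omega)}\,e^{i\omega x}\,\rd\omega .
\]

(i). By (M) and Cauchy's estimate on discs of radius $s/2$, the function
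$\omega\mapsto1/H(s+i\omega)$ and its derivative are bounded by
$Cs^{-m-1}(1+|\omega|)^\gamma$. For every $l$, the function $\phi_w(i\omega)$ and
its derivative are bounded by $C_l(\theta/h)^l(1+|\omega|)^{-l}$. So $\kappa$ is
smooth. The $L_1$ norm of a function is at most a constant times the sum of the
$L_2$ norms of its Fourier transform and of the derivative of that transform.
Applied to $\kappa'$, this gives the second bound.

(ii). Next we locate the support. Consider $f(z):=(1+z)^{-\gamma}/H(z+s)$ on
$\re z\geq0$. By (\ref{eq:monotone}) and (M), $|f(z)|\leq C_se^{\theta\re z}$.
For real $x>0$ and any $u>0$ we have $H(x)\geq\tau(u)e^{-ux}$. Thus
$e^{-uz}f(z)$ is bounded on the imaginary axis and on the positive real axis. By
the Phragm\'en--Lindel\"of principle it is bounded in both quadrants. Hence
\[
|1/H(z+s)|\leq C_{s,u}(1+|z|)^\gamma e^{u\re z},\qquad\re z\geq0 .
\]
In the same half--plane $|\phi_w(z)|\leq C_{l,h}(1+|z|)^{-l}e^{-h\re z/2}$ for
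every $l$. Given $x<h/2$, choose $u<h/2-x$ and move the line of integration to
$\re z\to+\infty$. This gives $\kappa(x)=0$.

(iii). The Fourier transform of $\cA\kappa-w$ is
$\phi_w(i\omega)[\Psi(i\omega)-1]$, where
\[
\Psi(z):=\frac{H(z)}{H(z+s)}=e^{\theta s}\,\frac{\phi_g(z)}{\phi_g(z+s)}.
\]
By (LY) and (\ref{eq:monotone}), $\Psi$ is analytic and bounded by
$e^{\theta s}$ on $\re z\geq0$. Also $\Psi(1)\geq1$, since $H$ decreases on the
real line. Poisson's formula at the point $1$ yields
\[
\int_{-\infty}^\infty|\Psi(i\omega)-1|^2\,\frac{\rd\omega}{\pi(1+\omega^2)}
\leq e^{2\theta s}-2\Psi(1)+1\leq e^{2\theta s}-1\leq Cs .
\]
By the Cauchy--Schwarz inequality and Parseval's identity,
\[
\|\cA\kappa-w\|_\infty\leq C\sqrt s\,\big(\|w\|_2+\|w'\|_2\big)
\leq C\sqrt{s/h},
\]
because $\|w'\|_\infty\leq C/h$ and $\|w'\|_1\leq2$.
\end{proof}

\end{document}
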